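\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Peaks and double descents above concave boundaries\\ and the size of multivariable Weyl modules}
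\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric distribution of peak heights modulo $k$ and double descents on $k$-Dyck paths extends to paths above a concave boundary made of $\ell$ blocks of length $k+1$. The resulting polynomial is the character conjectured by Feigin and Loktev for a Weyl module of $\gl_{k+1}\otimes\C[x,y]$. For any fixed number of variables, fixed $\ell$ and fixed pattern of repeated blocks, we determine the largest dimension of the Weyl modules up to a constant factor as $k\to\infty$. We also find their characters when the distinct slopes are sufficiently far apart. Both answers come from commuting nilpotent block triangular matrices. In two variables, the dimension is within a constant factor of the number of paths, for all $k$ and all boundaries with $\ell$ blocks, if and only if $\ell\le5$. If moreover the numbers of down-steps in these at most five blocks differ pairwise by at least $13$, then the peak distribution is exactly the character.
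\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a positive integer $k$ and put $r=k+1$. A \emph{path} is a word in the steps $u=(1,1)$ and $d=(1,-k)$. Its factors $ud$, $du$ and $dd$ are its \emph{peaks}, \emph{valleys} and \emph{double descents}. Let $\mu$ be a partition with parts $k\ge\mu_1\ge\dots\ge\mu_\ell\ge1$, and put $N=|\mu|$. The \emph{boundary} of $\mu$ is the path
\[
B_\mu=(d^{\mu_\ell}u^{r-\mu_\ell})\cdots(d^{\mu_2}u^{r-\mu_2})(d^{\mu_1}u^{r-\mu_1}).
\]
It has $\ell$ \emph{blocks}, whose slopes weakly decrease. Let $\cP_\mu$ be the set of paths with the same endpoints as $B_\mu$ that stay weakly above it. The \emph{type} $\bm=(m_1,\dots,m_t)$ of $\mu$ lists the multiplicities of its distinct parts, starting with the largest part. The \emph{gaps} of $\mu$ are the $t-1$ differences between consecutive distinct parts. For $\mu=(1^{n-1})$, the paths $u^kPd$ with $P\in\cP_\mu$ are the $k$-Dyck paths with $n$ down-steps.

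Burstein \cite{Bur} proved that on $k$-Dyck paths the numbers of non-rightmost peaks at each height modulo $k$, together with the number of double descents, have the symmetric distribution $\frac1n\prod_{i=0}^k\binom n{s_i}$. He asked for generalizations to other families of paths. The same numbers are the weight multiplicities of a Weyl module of $\gl_r\otimes\C[x,y]$ \cite[Theorem 5]{Lok}. This rests on Haiman's theorem on diagonal coinvariants \cite{Hai}, and it accounts for the symmetry by an action of $GL_r$.

There is such a module $W_p(\mu)$ for every $\mu$ and every number $p$ of variables \cite{CP,FL1}. For $p=1$ its dimension is $\prod_i\binom r{\mu_i}$, by Chari and Loktev \cite{CL}. Feigin and Loktev \cite{FL2} constructed a quotient of $W_2(\mu)$ of dimension $|\cP_\mu|$. They conjectured that it is the whole module, and proved this for $\mu=(1^\ell)$. We determine how large the modules $W_p(\mu)$ are when $\ell$ is fixed, and thereby how far the path model extends.

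Let $\fq$ be the Lie algebra of block upper triangular $\ell\times\ell$ matrices with block sizes $\bm$, and let $Q$ be its group. Let $\mathcal N_p(\bm)$ be the variety of $p$-tuples of pairwise commuting nilpotent matrices in $\fq$, and put
\[
\delta_p(\bm)=\dim\mathcal N_p(\bm)-\dim\fq .
\]
In Section \ref{sec:main} we extend Burstein's theorem to $\cP_\mu$, and then prove that the largest dimension of a module $W_p(\mu)$ of type $\bm$ has order $2^{r\ell}r^{\delta_p(\bm)/2}$. For $p=2$, this has the same order as the largest number of paths whenever $Q$ has finitely many nilpotent orbits. It has larger order, for instance, for six distinct slopes, or for two slopes that are each used at least six times. The proof rests on a description of all the modules $W_p(\mu)$ by covariants of commuting matrices.

In Section \ref{sec:ext} we compute the character of $W_p(\mu)$ for every $p$ and every type when the gaps are large. We then show that for $p=2$ and $\ell\le5$ the path model is correct up to an absolute constant factor, with no condition on $\mu$. These results do not decide the conjecture for a given small value of $k$, such as $k=2$.

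Several ingredients are known. Our bijection on paths is essentially the isomorphism between the rook matroid and the lattice path matroid of a Ferrers shape; see Alexandersson and Jal \cite{AJ}. Schur--Weyl duality for Weyl modules is used in \cite{FL1,Lok}, and skew Howe duality for one-variable Weyl modules in \cite{CHNT}. Our treatment of traces follows Procesi \cite{Pro}. The cohomological argument in Section \ref{subsec:exact} is modelled on the one-matrix case \cite{Hes}, and the deformation in Section \ref{subsec:five} is that of \cite{FL2}. The relation between orbits and dimensions of commuting varieties is studied in \cite{GR,BB}.

\section{Main results}\label{sec:main}

Give the $j$-th step of $B_\mu$ the \emph{color} $c\in[1,r]$ with $c\equiv j\pmod r$. For $P\in\cP_\mu$, color the non-rightmost peaks and the double descents of the framed path $uPd$ as follows.
\begin{itemize}
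\item A peak whose middle vertex is preceded by $j$ up-steps gets the color of the $j$-th up-step of $B_\mu$.
\item A double descent whose middle vertex is preceded by $j$ down-steps gets the color of the $j$-th down-step of $B_\mu$.
\end{itemize}
Let $\st_c(P)$ be the number of these peaks and double descents that have color $c$.

For $\kappa,\mu\in\mathbb Z^\ell$ with equal sums, write $\kappa\ge\mu$ if every partial sum of $\kappa-\mu$ is nonnegative. The sum of these partial sums is the \emph{height} $\hgt(\kappa-\mu)$. Let $e_j$ and $s_\lambda$ be the elementary and Schur polynomials in $q_1,\dots,q_r$, let $\nu'$ be the conjugate of $\nu$, and let $K_{\nu\kappa}$ be the Kostka numbers. Put $c_{\mu\nu}=\sum_{\kappa\ge\mu}K_{\nu\kappa}$.

\begin{theorem}\label{thm:paths}
The statistic $(\st_1,\dots,\st_r)$ on $\cP_\mu$ has a symmetric joint distribution. More precisely,
\[
F_\mu:=\sum_{P\in\cP_\mu}\prod_{c=1}^r q_c^{\st_c(P)}=\sum_{\kappa\ge\mu}e_{\kappa_1}\cdots e_{\kappa_\ell}=\sum_\nu c_{\mu\nu}\,s_{\nu'} .
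\]
\end{theorem}

\begin{proof}
Suppose that a valley of $P$ consists of its $j$-th down-step and its $i$-th up-step. Since $P$ is weakly above $B_\mu$, the $j$-th down-step of $B_\mu$ precedes the $i$-th up-step of $B_\mu$. Exchange these two letters of $B_\mu$, simultaneously for all valleys of $P$, and call the result $\phi(P)$. Down-steps only move to the right, so $\phi(P)\in\cP_\mu$. The path $\phi(P)$ determines the set of indices $i$ and the set of indices $j$. These are matched in increasing order, and so they determine $P$. Hence $\phi$ is a bijection of $\cP_\mu$.

The non-rightmost peaks of $uPd$ are preceded by exactly these numbers $i$ of up-steps. Its double descents are preceded by exactly the numbers of down-steps in $[1,N]$ that do not occur as a $j$. Thus $\st_c(P)$ counts the down-steps of $\phi(P)$ in positions congruent to $c$ modulo $r$. Finally, a path whose blocks contain $\kappa_1,\dots,\kappa_\ell$ down-steps, from right to left, lies in $\cP_\mu$ exactly when $\kappa\ge\mu$.
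\end{proof}

\begin{example}\label{ex:paths}
For $\mu=(1^{n-1})$, the statistic $\st_1$ counts the double descents of the $k$-Dyck path $u^kPd$, and $\st_{i+2}$ counts its non-rightmost peaks at height $i$ modulo $k$. This recovers Burstein's theorem.

The same bijection applies to the boundary $d^nu^m$, which imposes no restriction on $P$. Let $b_i$ be the number of $j\in[1,m]$ with $j\equiv i\pmod k$. Among the walks $uPd$, the number with $s_i$ non-rightmost peaks at height $i$ modulo $k$ and $s_k$ double descents is $\binom n{s_k}\prod_{i<k}\binom{b_i}{s_i}$, where $\sum s_i=n$. If $P$ is a bridge, that is $m=kn$, this is $\prod_{i=0}^k\binom n{s_i}$. So the symmetry holds for bridges once they are framed.
\end{example}

Let $A=\C[x_1,\dots,x_p]$, and write $E_{ab}(f)$ for $E_{ab}\otimes f\in\gl_r\otimes A$. The \emph{Weyl module} $W_p(\mu)$ is generated by a vector $w$ with the relations
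\[
E_{ab}(f)w=0\ \ (a<b),\qquad E_{aa}(f)w=\mu'_af(0)w,\qquad E_{a+1,a}(1)^{\mu'_a-\mu'_{a+1}+1}w=0 .
\]
It is graded by degree in $A$, and it is finite-dimensional \cite{FL1}. Every nonzero dominant weight of $\mathfrak{sl}_r$ arises from a unique $\mu$. Let $L(\nu)$ be the irreducible $\gl_r$-module with character $s_{\nu'}$. The degree zero part of $W_p(\mu)$ is $L(\mu)$, and all other constituents $L(\nu)$ have $\nu>\mu$. By \cite[Propositions 4 and 6]{FL2}, the module $W_2(\mu)$ has a quotient with character $F_\mu$, so
\begin{equation}\label{eq:FL}
[W_2(\mu):L(\nu)]\ge c_{\mu\nu}\qquad(\nu_1\le r).
\end{equation}
The conjecture of Feigin and Loktev says that equality always holds. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $p\ge1$ and a composition $\bm$ of $\ell$. As $k\to\infty$,
\[
\max_\mu\,\dim W_p(\mu)=\Theta\bigl(2^{r\ell}\,r^{\delta_p(\bm)/2}\bigr)
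\qquad\text{and}\qquad
\max_\mu\,|\cP_\mu|=\Theta\bigl(2^{r\ell}\,r^{-1/2}\bigr),
\]
where the maxima are over all $\mu$ of type $\bm$ with parts at most $k$.
\end{theorem}

To prove it, we replace $W_p(\mu)$ by an object that does not depend on $k$.

Let $V=\C^\ell$ and $G=GL(V)$. For a weakly decreasing $\nu\in\mathbb Z^\ell$, let $V_\nu$ be the irreducible $G$-module with highest weight vector $v_\nu$. Let $S$ be the ring of polynomial functions of a $p$-tuple $X=(X_1,\dots,X_p)$ of $\ell\times\ell$ matrices. Let $R$ be its quotient by the entries of the commutators $[X_i,X_j]$.

A $G$-map $V_\nu^*\to S\otimes V_\mu^*$ is the same as a \emph{covariant}, that is, an equivariant polynomial map $X\mapsto\Psi(X)\in\operatorname{Hom}(V_\mu,V_\nu)$. Equivariance under diagonal matrices gives the following fact.
\begin{equation}\label{eq:weights}
\parbox{0.86\textwidth}{If the $X_i$ are upper triangular, then $\Psi(X)v_\mu$ is a sum of vectors of weights $\ge\mu$. If they are strictly upper triangular and $\Psi(0)=0$, these weights are $>\mu$.}
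\end{equation}

\begin{definition}\label{def:M}
For a weakly decreasing $\mu\in\mathbb Z^\ell$, let $M_\mu$ be the quotient of $R\otimes V_\mu^*$ by the $R$-submodule generated by all copies of $V_\nu^*$ with $\nu\le\mu$ that lie in positive degree.
\end{definition}

Adding a constant to all entries of $\mu$ only twists $M_\mu$ by a power of the determinant.

\begin{theorem}\label{thm:duality}
For all $p$, $k$ and $\mu$, and every partition $\nu$ of $N$ with at most $\ell$ parts and $\nu_1\le r$,
\[
[W_p(\mu):L(\nu)]=[M_\mu:V_\nu^*].
\]
\end{theorem}

The proof needs two lemmas on the algebra $\cA_n=A^{\otimes n}\rtimes S_n$, where $n\ge\ell$. Write $f_i$ for $f\in A$ placed in the $i$-th factor. For $I\subseteq[1,n]$, let $\eps_I$ be the antisymmetrizing idempotent on $I$, and put $T_I(f)=\sum_{i\in I}f_i$. We omit the subscript when $I=[1,\ell]$. Let $J_n$ be the two-sided ideal generated by the $\eps_I$ with $|I|=\ell+1$. For $j>\ell$ we have
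\begin{equation}\label{eq:antisym}
(\ell+1)\,\eps_{[1,\ell]\cup\{j\}}=\eps\Bigl(1-\sum_{i\le\ell}(i\,j)\Bigr).
\end{equation}

\begin{lemma}\label{lem:central}
For every $f\in A$, the element $T(f)$ commutes with $\eps\cA_n\eps$ modulo $J_n$.
\end{lemma}

\begin{proof}
For an $\ell$-set $I$, let $Z_I=\{z\in\cA_n: T(f)z-zT_I(f)\in J_n\}$. This space contains $J_n$ and is closed under left multiplication by $A^{\otimes n}$. Also $Z_{\sigma I}\,\sigma=Z_I$ for $\sigma\in S_n$. It therefore suffices to show that $\eps g\eps_I\in Z_I$ for all $I$ and all $g\in A^{\otimes n}$. We use downward induction on the size of $C=I\cap[1,\ell]$. The case $|C|=\ell$ is clear. Otherwise choose $j\in I\setminus C$.

Suppose first that $g$ is symmetric in the positions $C\cup\{j\}$. By \eqref{eq:antisym},
\[
(1+|C|)\,\eps g\eps_I\equiv\sum_{i\in[1,\ell]\setminus C}\eps\,(i\,j)\,g\,\eps_I\pmod{J_n}.
\]
Each term on the right has the form $\eps g'\eps_{I'}(i\,j)$ with $I'=(i\,j)I$. It lies in $Z_I$ by induction.

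In general we may average $g$ over the permutations of $C$ without changing $\eps g\eps_I$. Symmetric tensors in the positions $C$ are generated by the power sums $T_C(h)=T_{C\cup\{j\}}(h)-h_j$. So $g$ becomes a sum of products $h_jg'$ with $g'$ symmetric in $C\cup\{j\}$. Then $\eps h_jg'\eps_I=h_j\eps g'\eps_I\in Z_I$.
\end{proof}

Let $\mathcal E_n=(R\otimes\End V^{\otimes n})^G$. There is a homomorphism $\theta\colon\cA_n\to\mathcal E_n$ under which $S_n$ permutes the factors and $f_i$ acts as $f(X)$ on the $i$-th factor. It kills $J_n$.

\begin{lemma}\label{lem:iso}
For $N\ge\ell$, the map $\theta$ induces a bijection $(\cA_N/J_N)\eps\to\mathcal E_N\eps$.
\end{lemma}

\begin{proof}
Picture $\cA_n$ as the span of permutation diagrams whose strands carry labels from $A$. Let $\mathcal T$ be the commutative algebra generated by \emph{loops} $\langle f\rangle$, which are linear in $f\in A$ and satisfy $\langle1\rangle=\ell$. Extend $\theta$ to $\cA_n\otimes\mathcal T$ by $\langle f\rangle\mapsto\tr f(X)$. Let $\tau\colon\cA_{n+1}\otimes\mathcal T\to\cA_n\otimes\mathcal T$ join the two last endpoints of a diagram, multiplying the labels along each strand. This is a map of $\cA_n$-bimodules, and $\theta$ turns it into the partial trace.

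We first claim that $\theta\colon\cA_N\otimes\mathcal T\to\mathcal E_N$ is onto, and that its kernel in degree $m$ lies in $\tau^m(J_{N+m})$. Let $A_1$ be the space of linear forms, and identify $\End V$ with its dual by the trace. The degree $m$ part of $R$ is the quotient of $(\End V\otimes A_1)^{\otimes m}$ by the images of two kinds of $G$-maps. The first kind permutes the factors, and the second inserts a commutator $[X_i,X_j]$. Now tensor with $\End V^{\otimes N}$ and take invariants, which is exact. By Schur--Weyl duality, the degree $m$ part of $\mathcal E_N$ is the quotient of $\C S_{N+m}\otimes A_1^{\otimes m}$ by three subspaces: the ideal of antisymmetrizers on $\ell+1$ letters, and the images of the two kinds of maps.

The quotient map is $\sigma\otimes z\mapsto\theta\tau^m(\sigma z)$, where $z$ is placed on the last $m$ strands. The elements $\tau^m(\sigma z)$ span the degree $m$ part of $\cA_N\otimes\mathcal T$. They do not change when the closed strands are renumbered, or when two adjacent labels are exchanged. So the last two subspaces already vanish in $\cA_N\otimes\mathcal T$, and the claim follows.

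Next define $\pi\colon\cA_n\otimes\mathcal T\to\cA_n\eps$ by
\[
\pi\bigl(a\langle f\rangle\langle g\rangle\cdots\bigr)=a\,T(f)T(g)\cdots\eps .
\]
A matrix acts on $\Lambda^\ell V$ by its trace, so $\theta\pi(z)=\theta(z)\eps$. This proves surjectivity. Since $\tau$ is right $\cA_\ell$-linear, we also have $\pi\tau=\pi\tau\pi$.

We show that $\pi\tau(J_{n+1})\subseteq J_n$. The ideal $J_{n+1}$ is spanned by diagrams containing an antisymmetrizer on $\ell+1$ strands. If $\tau$ does not join an output of this antisymmetrizer to one of its inputs, then the antisymmetrizer survives. If it does, along a strand with total label $f$, then \eqref{eq:antisym} shows that the result is a multiple of $a\,\eps\,(\langle f\rangle-T(f))\,b$ with $a,b\in\cA_n$. The map $\pi$ sends this to
\[
a\bigl(\eps b\eps\,T(f)-T(f)\,\eps b\eps\bigr),
\]
which lies in $J_n$ by Lemma \ref{lem:central}.

It follows that $\pi\tau^m(J_{N+m})\subseteq J_N$ for all $m$. Hence if $z\in\cA_N\eps$ and $\theta(z)=0$, then $z=\pi(z)\in J_N$.
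\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
We first check that the left side does not depend on $r$. By the PBW theorem, $W=W_p(\mu)$ is a quotient of the enveloping algebra of the strictly lower triangular currents. The kernel is the left ideal generated by one subspace for each $a$. The $a$-th subspace consists of polynomials without constant term in the $E_{a+1,a}(f)$, and it is computed within the corresponding $\gl_2\otimes A$. So when $r$ is increased, the weight spaces supported on the old coordinates are unchanged. We may therefore assume that $r>N$.

The operator $E_{aa}(f)$ kills every vector of $W$ whose weight has $a$-th coordinate zero. For $a=r$ this holds because such vectors are obtained from $w$ by $\gl_{r-1}\otimes A$. For other $a$, conjugate by a permutation matrix.

Let $\overline W$ be the weight space of weight $(1^N,0,\dots,0)$. For $y\in\overline W$ and $i\le N$, we have $E_{ir}(f)y=0$, and hence $E_{ii}(fg)y=E_{ir}(f)E_{ri}(g)y$. Therefore
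\[
E_{ii}(f)E_{ii}(g)y=E_{ii}(f)E_{ir}(1)E_{ri}(g)y=E_{ir}(f)E_{ri}(g)y=E_{ii}(fg)y .
\]
So $\overline W$ is an $\cA_N$-module, where $f_i$ acts by $E_{ii}(f)$ and $\sigma\in S_N$ acts by its permutation matrix times its sign. The Specht module $S^\nu$ occurs in $\overline W$ with multiplicity $[W:L(\nu)]$.

This module is generated by its degree zero part $S^\mu$. Indeed, its positive part is spanned by vectors $E_{ij}(f)y$ with $f(0)=0$ and $i\le N$. If $i\ne j$, then the weight of $y$ has $i$-th coordinate zero, so this vector equals $E_{ii}(f)E_{ij}(1)y$. Now use induction on the degree. Moreover, $J_N$ kills $\overline W$, because all its constituents have at most $\ell$ rows.

For a graded $G$-equivariant $R$-module $M$, put $\Phi(M)=(M\otimes V^{\otimes N})^G$. This is an exact functor to $\cA_N$-modules, and $[\Phi(M):S^\nu]=[M:V_\nu^*]$. If $\lambda$ is a partition of $N$ with exactly $\ell$ parts, there is a primitive idempotent $\eta\in\C S_N$ of type $\lambda$ with $\eps\eta=\eta$. Lemma \ref{lem:iso} then gives
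\[
\Phi(R\otimes V_\lambda^*)=\mathcal E_N\eta\cong(\cA_N/J_N)\eta .
\]
In particular, this module is generated by $S^\lambda$, and $\overline W$ is a quotient of $\Phi(R\otimes V_\mu^*)$. Every weakly decreasing $\lambda\le\mu$ has exactly $\ell$ positive parts, and $S^\lambda$ does not occur in positive degree in $\overline W$. So the relations of Definition \ref{def:M} vanish in $\overline W$. Thus $\overline W$ is a quotient of $\Phi(M_\mu)$, which gives the inequality $\le$.

For the other inequality, let $W'=(M_\mu\otimes\Lambda^N(V\otimes\C^r))^G$, where $E_{ab}(f)$ acts as the derivation extending $f(X)\otimes E_{ab}$. By skew Howe duality, $[W':L(\nu)]=[M_\mu:V_\nu^*]$. The weight space of $W'$ of weight $(1^N,0,\dots,0)$ is $\Phi(M_\mu)$. It is generated in degree zero, and it meets every irreducible $\gl_r$-submodule. So $W'$ is generated by its degree zero part $L(\mu)$. By Definition \ref{def:M}, $W'$ has no weight $\ge\mu'$ in positive degree. Hence the highest weight vector of $L(\mu)$ satisfies the relations of $w$, and $W'$ is a quotient of $W$.
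\end{proof}

Adding a constant to $\mu$ and taking $r$ large, we conclude that every constituent $V_\nu^*$ of $M_\mu$ has $\nu\ge\mu$, with equality only in degree zero.

We now put the modules $M_\mu$ together into a ring. Let $\ell_i=m_1+\dots+m_i$. For $g\in\mathbb N^{t-1}$, let $\mu(g)=\sum_{i<t}g_i\,(1^{\ell_i},0^{\ell-\ell_i})$. Under the Cartan product, $\bigoplus_gV_{\mu(g)}^*$ is the multihomogeneous coordinate ring of the flag variety $G/Q$. Every constituent $V_\kappa^*$ of $V_\nu^*\otimes V_\lambda^*$ has $\kappa\le\nu+\lambda$, so the relations of Definition \ref{def:M} form an ideal. Thus
\[
\cC_\bm=\bigoplus_{g\in\mathbb N^{t-1}}M_{\mu(g)}
\]
is a commutative $\mathbb N^t$-graded algebra. It is generated by the entries of $X$ and the coordinates of vectors $\omega_i\in\Lambda^{\ell_i}V$. The $\omega_i$ are decomposable, and the nonzero ones represent a flag.

We use the following standard fact \cite{Gro}. If $G$ acts rationally on a finitely generated algebra, then its highest weight vectors span a finitely generated subalgebra. The highest weight vectors of a finitely generated equivariant module span a finitely generated module over this subalgebra.

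Put $D=\dim\mathcal N_p(\bm)+\dim G/Q=\ell^2+\delta_p(\bm)$. From now on, $c$ and $C$ denote positive constants that depend only on $p$ and $\bm$.

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item[(a)] The points of $\operatorname{Spec}\cC_\bm$ are the pairs $(X,\omega)$ as above in which the $X_j$ are commuting nilpotent matrices preserving the flag represented by the nonzero $\omega_i$.
\item[(b)] If $V_\nu^*$ occurs in degree $j$ in $M_{\mu(g)}$, then $j\le C\hgt(\nu-\mu(g))$.
\item[(c)] For an integer $s\ge1$, the part of $M_{\mu(g)}$ of degree at most $s$ has dimension at most $Cs^D$ if all $g_i\le s$, and at least $cs^D$ if all $g_i=s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The relations include the invariants $\tr X_j^n$ and the covariants $X_j\omega_i$, where $X_j$ acts as a derivation. Their vanishing forces the stated conditions. Conversely, under those conditions there is a basis in which the $X_j$ are strictly upper triangular and each $\omega_i$ is a multiple of the standard highest weight vector. Then all the relations vanish by \eqref{eq:weights}.

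(b) Choose finitely many homogeneous generators for the algebra of highest weight vectors. A generator of type $V_\nu^*\subseteq M_\mu$ has $\hgt(\nu-\mu)\ge0$, and this height is at least $1$ if the generator has positive degree.

(c) The algebra $\cC_\bm$ has a finite filtration by shifts of multigraded domains $\cC_\bm/\mathfrak a$. Fix one of them, and let $I$ be the set of $i$ for which $\omega_i$ is not identically zero on it. The pairs consisting of a commuting nilpotent tuple and a stable flag of type $\bm$ form a variety of dimension $D$. It maps onto the corresponding variety for any coarser type, since stable flags can be refined. So by (a), the domain has Krull dimension at most $D+|I|$.

Let $h(g)$ be the dimension of its part with index $g$ and degree at most $s$. Then $h(g)=0$ unless $g$ is supported on $I$. Multiplication by a nonzero coordinate of $\omega_i$ is injective, so $h$ is weakly increasing in $g_i$ for $i\in I$. If all $g_i\le s$, we obtain
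\[
s^{|I|}h(g)\le\sum_{g'\in[0,2s]^I}h(g')\le Cs^{D+|I|}.
\]
This gives the upper bound.

For the lower bound, take the quotient domain defined by a $D$-dimensional component of the variety of pairs. It has Krull dimension $D+t-1$, so the sum of $h(g)$ over $g\in[0,s]^{t-1}$ is at least $cs^{D+t-1}$. By monotonicity, the largest term of this sum is $h(s,\dots,s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\nu$ have at most $\ell$ parts, each at most $r$. Written in terms of columns, Weyl's dimension formula reads
\[
\dim L(\nu)=\dim V_\nu\prod_{i=1}^\ell\frac{(i-1)!\,(r+i-1)!}{(r+\ell-1)!}\binom{r+\ell-1}{\nu_i+\ell-i}.
\]
Put $\|\nu\|=\max_i|\nu_i-r/2|$. The usual estimates for binomial coefficients give
\begin{equation}\label{eq:gauss}
\dim L(\nu)\le C\,2^{r\ell}r^{-\ell^2/2}\exp\bigl(-c\|\nu\|^2/r\bigr)\dim V_\nu .
\end{equation}
For large $r$ and $\|\nu\|\le(t+1)\sqrt r$, they also give $\dim L(\nu)\ge c\,2^{r\ell}r^{-\ell^2/2}\dim V_\nu$.

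Let $\mu$ be any partition of type $\bm$, and let $s\ge1$. If $\nu\ge\mu$ and $\|\nu\|\le s$, then $\|\mu\|\le s$. So the gaps of $\mu$ and the height of $\nu-\mu$ are at most $Cs$. By Lemma \ref{lem:growth}(b,c),
\[
\sum_{\|\nu\|\le s}[M_\mu:V_\nu^*]\dim V_\nu\le Cs^D .
\]
Apply this with $s=j\sqrt r$ for $j=1,2,\dots$. Theorem \ref{thm:duality} and \eqref{eq:gauss} then yield
\[
\dim W_p(\mu)\le C\,2^{r\ell}r^{-\ell^2/2}\sum_{j\ge1}(j\sqrt r)^D\exp\bigl(-c(j-1)^2\bigr)\le C\,2^{r\ell}r^{\delta_p(\bm)/2}.
\]

For the lower bound, let $s=\lfloor\sqrt r\rfloor$, and choose $\mu$ with $\mu_\ell=\lfloor r/2\rfloor$ and all gaps equal to $s$. A constituent $V_\nu^*$ of $M_\mu$ in degree at most $s$ has $|\nu_i-\mu_i|\le s$ for all $i$. Hence $\|\nu\|\le(t+1)\sqrt r$, and for large $r$ the weight $\nu$ is a partition with parts at most $r$. Theorem \ref{thm:duality} and Lemma \ref{lem:growth}(c) give $\dim W_p(\mu)\ge c\,2^{r\ell}r^{-\ell^2/2}s^D$, as required.

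Finally, $|\cP_\mu|\le\binom{r\ell}{N}\le C\,2^{r\ell}r^{-1/2}$ for all $\mu$. For the partition just chosen, consider the $\kappa$ for which all partial sums of $\kappa-\mu$ lie in $[0,s]$. There are $(s+1)^{\ell-1}$ of them, and each contributes at least $c\,2^{r\ell}r^{-\ell/2}$ paths.
\end{proof}

For $p=1$ we have $\delta_1(\bm)=-\ell$, in agreement with \cite{CL}. For $p=2$, define the \emph{excess} of $\bm$ by $\ex(\bm)=\delta_2(\bm)+1$.

\begin{corollary}\label{cor:excess}
For fixed $\bm$, the ratio of $\max_\mu\dim W_2(\mu)$ to $\max_\mu|\cP_\mu|$ is $\Theta(k^{\ex(\bm)/2})$. The excess is nonnegative, and it is zero whenever $Q$ has finitely many orbits on the nilpotent matrices in $\fq$. Moreover:
\begin{enumerate}
\item[(a)] $\ex(1^\ell)=0$ if and only if $\ell\le5$, and $\ex(1^{3m})\ge\binom{m-1}2$;
\item[(b)] $\ex(a,b)=0$ if and only if $\min(a,b)\le5$.
\end{enumerate}
\end{corollary}

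\begin{proof}
The first statement is Theorem \ref{thm:main}, and nonnegativity then follows from \eqref{eq:FL}. The nilpotent matrices in the centralizer of $X$ in $\fq$ are traceless, so they have positive codimension in it. Hence each orbit of $X$ contributes dimension at most $\dim\fq-1$ to $\mathcal N_2(\bm)$. There are finitely many orbits for $\bm=(1^\ell)$ with $\ell\le5$ \cite{HR}, and for $\bm=(a,b)$ with $\min(a,b)\le5$ \cite{Mur,BB}. It remains to prove the lower bounds.

(a) Let $\fn$ be the space of strictly upper triangular matrices. The variety $\mathcal N_2(1^\ell)\subseteq\fn^2$ is cut out by the $\binom{\ell-1}2$ entries $(i,j)$ of $[X,Y]$ with $j\ge i+2$. Also $2\dim\fn-\binom{\ell-1}2=\dim\fq-1$. For $\ell\ge6$, impose the four conditions $x_{23}=y_{23}=x_{45}=y_{45}=0$. Then the five equations indexed by $13$, $24$, $25$, $35$ and $46$ hold automatically, so the excess is positive. For $\ell=3m$, take strictly block upper triangular pairs with three blocks of size $m$. This gives $6m^2$ variables and $m^2$ equations, and $5m^2-\binom{3m+1}2+1=\binom{m-1}2$.

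(b) Let $a,b\ge6$, and let $\mathfrak m=(x,y)\subset A$. The ideal $I=(xy,\ x^{a-3}-y^3)$ has colength $a$. The tangent space to its orbit under formal coordinate changes is the image of the map
\[
(f,g)\longmapsto\bigl(yf+xg,\ (a-3)x^{a-4}f-3y^2g\bigr)\in(A/I)^2,\qquad f,g\in\mathfrak m .
\]
The first coordinate has image $\mathfrak m^2/I$, of dimension $a-3$. The pair $(x,0)$ gives one more dimension. Each ideal in the orbit gives a conjugacy class of pairs of matrices of dimension $a^2-a$. So we obtain a family of commuting nilpotent pairs of size $a$ that has dimension at least $a^2-2$.

Use this family for the first diagonal block, and the transpose of the analogous family of size $b$ for the second. If the two ideals are $I'$ and $I''$, then the off-diagonal blocks must lie in the kernel of a linear map $\C^{2ab}\to\C^{ab}$ whose cokernel is $A/(I'+I'')$. Modulo $\mathfrak m^3$, each of the two ideals is spanned by one quadratic form. So this cokernel has dimension at least $6-2=4$. Altogether,
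\[
\dim\mathcal N_2(a,b)\ge(a^2-2)+(b^2-2)+(ab+4)=\dim\fq.\qedhere
\]
\end{proof}

All types with finitely many nilpotent orbits are listed in \cite{BB}.

\section{Extensions and generalizations}\label{sec:ext}

\subsection{Boundaries with large gaps}\label{subsec:exact}

When the gaps are large, we can find the whole character. Let $\cO$ be the quotient of $\C[\fq^p]$ by the entries of the commutators and by the traces of the diagonal blocks of all nonconstant monomials in $X_1,\dots,X_p$. Let $Q_0\subseteq Q$ be the block diagonal subgroup. Let $a_\beta$ be the multiplicity in $\cO$ of the dual of the irreducible $Q_0$-module with highest weight $\beta$.

The $Q_0$-invariants of $\C[\fq^p]$ are generated by traces of products of diagonal blocks \cite{Pro}. Hence $a_0=1$, and every $a_\beta$ is finite. If $a_\beta\ne0$, then the partial sums of $\beta$ are nonnegative at the ends of the blocks and concave within each block. So $\beta\ge0$.

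\begin{theorem}\label{thm:exact}
For every $p$ and $\bm$ there is a constant $g_0$ with the following property. For all $k$ and all $\mu$ of type $\bm$ whose gaps are at least $g_0$,
\[
\ch W_p(\mu)=\sum_{\beta}a_\beta\,\det\bigl(e_{\mu_i+\beta_i-i+j}\bigr)_{1\le i,j\le\ell}.
\]
\end{theorem}

\begin{proof}
For a $Q$-module $U$, put $H^i(U)=R^i\operatorname{Ind}_Q^G(U\otimes\C_{-\mu})$. These groups vanish for $i>\dim G/Q$, and $H^i(U'\otimes U)=U'\otimes H^i(U)$ for every $G$-module $U'$. Suppose that $U$ is dual to the irreducible $Q_0$-module with highest weight $\beta$. By the Borel--Weil--Bott theorem \cite{Jan}, if $\mu+\beta$ is weakly decreasing, then $H^0(U)=V_{\mu+\beta}^*$ and the higher groups vanish. Otherwise $H^0(U)=0$. Thus any given finite-dimensional $Q$-module is acyclic once the gaps are large.

Let $S'=\C[\fq^p]$, and let $U_0\subset S$ be the span of the linear coordinates that vanish on $\fq^p$. The $S$-module $S'$ has the Koszul resolution $S\otimes\Lambda^\bullet U_0$. Choose a graded $Q$-equivariant resolution
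\[
\cdots\to S'\otimes U_2\to S'\otimes U_1\to S'\to\cO\to0
\]
with finite-dimensional $U_j$. We take $U_1$ to be the direct sum of two modules. One is a trivial module, spanned by finitely many traces. The other is the restriction to $\fq^p$ of the $G$-module $\widetilde U\subset S$ spanned by the entries of the commutators.

Choose $g_0$ so that the following modules are acyclic: the kernel of this restriction, $\Lambda^\bullet U_0$, and $\Lambda^\bullet U_0\otimes U_j$ for $1\le j\le\dim G/Q+2$. Dimension shifting along the two resolutions then shows that:
\begin{itemize}
\item $\cO$ is acyclic, and $H^0(\cO)$ is the cokernel of $H^0(S'\otimes U_1)\to H^0(S')$;
\item $H^0(S')$ is the cokernel of $S\otimes H^0(U_0)\to S\otimes V_\mu^*$;
\item $S\otimes H^0(U_1)\to H^0(S'\otimes U_1)$ is onto.
\end{itemize}
The module $H^0(U_1)$ is the sum of a quotient of $\widetilde U\otimes V_\mu^*$ and some copies of $V_\mu^*$. Every constituent $V_\nu^*$ of $H^0(U_0)$ has $\nu\le\mu$. So $H^0(\cO)$ is obtained from $R\otimes V_\mu^*$ by killing some copies of modules $V_\nu^*$ with $\nu\le\mu$ in positive degree. No such copy survives, because the positive part of $\cO$ involves only weights $\beta>0$. Therefore $H^0(\cO)=M_\mu$.

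Since $\cO$ is acyclic, the character of $M_\mu$ is the Euler characteristic of $\cO$. Bott's rule for the contribution of $\beta$ is the rule for sorting the rows of the dual Jacobi--Trudi determinant. The formula now follows from Theorem \ref{thm:duality}.
\end{proof}

\begin{corollary}\label{cor:thirteen}
Let $\mu$ have $\ell$ distinct parts.
\begin{enumerate}
\item[(a)] If $\ell\le5$ and all gaps are at least $13$, then $\ch W_2(\mu)=F_\mu$.
\item[(b)] If $\ell\ge6$, then $\ch W_2(\mu)\ne F_\mu$ whenever $\mu_\ell$, $r-\mu_1$ and all gaps exceed a constant depending only on $\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\cO$ is the quotient of $\C[\fn^2]$ by $\binom{\ell-1}2$ equations. Define numbers $b_\beta$ by
\[
\sum_\beta b_\beta z^\beta=\frac{\prod_{j\ge i+2}(1-z_i/z_j)}{\prod_{i<j}(1-z_i/z_j)^2}=\prod_{i<\ell}\frac1{1-z_i/z_{i+1}}\prod_{i<j}\frac1{1-z_i/z_j}.
\]
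The Jacobi--Trudi identity in raising operator form turns Theorem \ref{thm:paths} into
\[
F_\mu=\sum_\beta b_\beta\det(e_{\mu_i+\beta_i-i+j}).
\]

(a) By Corollary \ref{cor:excess}(a), the equations form a regular sequence, so $a_\beta=b_\beta$. To find $g_0$, run the proof of Theorem \ref{thm:exact} with $\fn$ in place of $\fq$. Then $U_0$ also contains the diagonal coordinates, no traces are needed, and we may take $U_j=\Lambda^jU_1$. A weight of $\Lambda^\bullet U_0\otimes\Lambda^\bullet U_1$ is the sum of two sets of distinct positive roots and one set of distinct nonsimple negative roots. Its pairing with a simple coroot is at most $\ell+\ell+(\ell-2)\le13$. So $g_0=13$ suffices.

(b) By Corollary \ref{cor:excess}(a), the Krull dimension of $\cO$ exceeds that of a complete intersection. So $a_\beta\ne b_\beta$ for some $\beta$. Under the stated conditions, $\mu+\beta$ is a partition with parts at most $r$, and no other $\beta'\ge0$ contributes to the coefficient of $s_{(\mu+\beta)'}$. This coefficient is therefore $a_\beta$ in $\ch W_2(\mu)$ and $b_\beta$ in $F_\mu$.
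\end{proof}

\subsection{Boundaries with at most five blocks}\label{subsec:five}

The next result allows repeated parts and small gaps.

\begin{theorem}\label{thm:five}
There is an absolute constant $C$ such that, for all $k$, all $\mu$ with at most five parts, and all $\nu$ with $\nu_1\le r$,
\[
c_{\mu\nu}\le[W_2(\mu):L(\nu)]\le C\,c_{\mu\nu}.
\]
Consequently, the ratio $\dim W_2(\mu)/|\cP_\mu|$ is bounded over all $k$ and all $\mu$ with $\ell$ parts if and only if $\ell\le5$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:FL}, and the ratio is unbounded for $\ell\ge6$ by Corollary \ref{cor:excess}. So fix $\ell\le5$. Let $\cC=\cC_{(1^\ell)}$, which contains every $M_\mu$ up to a determinant twist. Let $\mathcal I$ be its nilradical. Extend $c_{\mu\nu}$ to all weakly decreasing integer vectors by reading $K_{\nu\kappa}$ as a weight multiplicity of $V_\nu$. We first show that
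\begin{equation}\label{eq:reduced}
[(\cC/\mathcal I)_\mu:V_\nu^*]\le c_{\mu\nu}.
\end{equation}

Let $Y_0=\operatorname{diag}(1,\dots,\ell)$ and $X_0=\sum_iE_{i,i+1}$, and put
\[
Z=\{(X,Y,h): h\in\C,\ X\in\fn,\ Y\in hY_0+\fn,\ [X,Y]=hX\}.
\]
The equation holds automatically on the first superdiagonal. So every component of $Z$ has dimension at least $2\dim\fn+1-\binom{\ell-1}2=\dim\fq$. The fiber at $h=0$ is $\mathcal N_2(1^\ell)$, which has dimension $\dim\fq-1$. Hence the part of $Z$ with $h\ne0$ is dense.

In the fiber at $h=1$, we can conjugate $Y$ to $Y_0$ by a unitriangular matrix, and then $X$ lies on the first superdiagonal. So the $Q$-orbit of $(X_0,Y_0)$ is dense in that fiber.

Let $I_\mu\subseteq S\otimes V_\mu^*$ consist of the functions that vanish on the $G$-orbit of $(X_0,Y_0,v_\mu)$. The multiplicity of $V_\nu^*$ in $(S\otimes V_\mu^*)/I_\mu$ is the dimension of the space of values $\Psi(X_0,Y_0)v_\mu$ of covariants. By \eqref{eq:weights}, this is at most $c_{\mu\nu}$. The multiplicity is unchanged if we replace $I_\mu$ by the span of the top-degree forms of its elements.

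If $\varphi\in I_\mu$ has degree $n$, then $h^n\varphi(X/h,Y/h,v_\mu)$ vanishes on $Z$. So the top-degree form of $\varphi$ vanishes on $\mathcal N_2(1^\ell)\times\{v_\mu\}$. Since $I_\mu$ is $G$-stable, Lemma \ref{lem:growth}(a) shows that this form vanishes at every point of $\operatorname{Spec}\cC$. This proves \eqref{eq:reduced}.

Now $\bigoplus_i\mathcal I^i/\mathcal I^{i+1}$ is a finitely generated equivariant module over $\cC/\mathcal I$. Choose homogeneous generators for its module of highest weight vectors. Say there are $C$ of them, and the $j$-th comes from a copy of $V_{\nu^j}^*$ in $M_{\mu^j}$. Then \eqref{eq:reduced} gives
\[
[M_\mu:V_\nu^*]\le\sum_{j=1}^{C}c_{\mu-\mu^j,\,\nu-\nu^j},
\]
where terms with an index that is not weakly decreasing are omitted. The Cartan product with $v_{\nu^j}$ is injective, so $K_{\nu-\nu^j,\kappa}\le K_{\nu,\kappa+\nu^j}$. Since $\nu^j\ge\mu^j$, each term of the sum is at most $c_{\mu\nu}$. Theorem \ref{thm:duality} completes the proof.
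\end{proof}

\subsection{Long boundaries with fixed $k$}

If $\ex(\bm)\ge2$, then Theorem \ref{thm:main} gives Weyl modules whose dimension exceeds $2^{r\ell}$, the number of all paths of length $r\ell$. So no change of boundary can repair the path model for such types. This gap grows exponentially when the blocks are repeated.

\begin{corollary}\label{cor:exp}
For every sufficiently large $k$ there is a partition $\mu$ with $12$ parts and the following property. If $\mu^{(n)}$ is obtained by repeating each part $n$ times, then for all $n\ge1$,
\[
\dim W_2(\mu^{(n)})\ge2^n\cdot2^{12rn}\ge2^n\,|\cP_{\mu^{(n)}}| .
\]
\end{corollary}

\begin{proof}
We have $\ex(1^{12})\ge3$. So for large $k$, Theorem \ref{thm:main} gives a $\mu$ with $\dim W_2(\mu)\ge2^{12r+1}$. We now use the fusion construction, as in \cite{FL1,FL2}. Translate $n$ copies of $W_2(\mu)$ to distinct points of the plane. Each copy is killed by a power of the maximal ideal of its point. By the Chinese remainder theorem, their tensor product is generated by $w^{\otimes n}$. Filter it by degree in $A$. The associated graded module is a quotient of $W_2(\mu^{(n)})$, so $\dim W_2(\mu^{(n)})\ge(\dim W_2(\mu))^n$.
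\end{proof}

\bigskip

Two questions remain. The first is whether $\ch W_2(\mu)=F_\mu$ for every $\mu$ whose group $Q$ has finitely many nilpotent orbits. This would give $C=1$ in Theorem \ref{thm:five}. The second concerns $k=2$, where every boundary has at most two slopes. Corollary \ref{cor:excess}(b) suggests looking at boundaries that use each slope at least six times, but it applies only as $k\to\infty$.

\end{document}
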